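# Tightness of stochastic performance estimation: an exact minimax risk without smoothness, and a sharp gap with it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubbens, Colla and Hendrickx bound the worst case of a stochastic first-order method by a semidefinite relaxation whose variable is an expected Gram matrix, and leave its tightness open. This work gives two answers.

On $M$-Lipschitz convex functions, the relaxation, optimized over the stepsizes, equals the minimax risk over all randomized algorithms. This holds for every number $N$ of oracle calls and for a four-parameter family of state-dependent variance bounds. For variance $\sigma^2$ and initial distance $R$, the minimax risk is exactly
$$\frac{MR}{\sqrt{1+NM^2/(M^2+\sigma^2)}}.$$

On smooth convex functions with additive noise, the relaxation exceeds the true worst case of any fixed-step method by a factor at most $eN$. This order is attained by the optimized gradient method, whose stochastic worst case we compute exactly. Under multiplicative noise, the relaxation diverges exponentially for the triple momentum method, in a regime where that method converges at an accelerated linear rate.

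## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x_\star$ at distance at most $R$ from a known point $x_0$. At each query $x_k$, an oracle returns
$$h_k=g_k+\varepsilon_k,\qquad g_k\in\partial f(x_k).$$
Conditionally on the information $\mathcal A_k$ available before $\varepsilon_k$ is drawn, which includes $x_k$ and $g_k$, the noise satisfies
$$\mathbb E[\varepsilon_k|\mathcal A_k]=0,\qquad \mathbb E[\|\varepsilon_k\|^2|\mathcal A_k]\le q_k:=A(f(x_k)-f_\star)+B\|g_k\|^2+C\|x_k-x_\star\|^2+D. \tag{1}$$
This is the noise model of [1], without its auxiliary variance-reduction sequence. The case $q_k=\sigma^2$ is *additive noise*, and the case $q_k=B\|g_k\|^2$ is *strong growth*.

The framework of [1] turns a fixed-step method, a function class and a noise model into a semidefinite program (SDP). Its value is the best bound that follows from three ingredients: inequalities on $f$ along one run, the variance bound, and orthogonality of each noise vector to the past of that run. Many convergence proofs use nothing else.

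**Goal.** We ask what these ingredients can prove. For a given method, we compare the SDP with the true worst case. For the best method, we compare it with the minimax risk over all algorithms.

### 1.1 Related works

**Oracle complexity.** For Lipschitz convex functions with additive noise, the rate $R(M+\sigma)/\sqrt N$ is classical, with lower bounds up to constants [2–5]. Without noise, the exact risk is $MR/\sqrt{N+1}$ [6,7]. Van Parys [8] determines an optimal large-deviation exponent. To our knowledge, the exact expected risk was not known for separately prescribed $M$ and $\sigma>0$.

**Computer-aided analysis of stochastic methods.** Performance estimation originates in [9,10]. Taylor and Bach [11] treat finitely supported noise by enumerating scenarios. Expected Gram matrices are used in [9,12] and developed in [1].

Two recent works are closest to ours. Grimmer and Shen [13] show that the relaxation of [1] is exact for the stochastic gradient method on smooth convex functions, with additive noise and stepsizes in $[0,1.5/L]$. Hu and Ouyang [14] give an exact, larger SDP with $N+1$ matrix blocks for smooth convex functions. We know of no earlier bound on the ratio between the relaxation and the true worst case that holds for all methods.

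**Acceleration under noise.** We study the optimized gradient method (OGM) [15] and the triple momentum method (TMM) [16], starting from their noiseless potentials as presented in [17]. Semidefinite bounds on the noise sensitivity of momentum methods appear in [18]. Our upper bounds add one standard step, the comparison of a gradient with the gradient at a conditional mean. Inequalities of this kind are also used in [14,19].

### 1.2 Contribution

- We determine the exact minimax risk on Lipschitz convex functions under (1), for every $N$, and show that the relaxation certifies it (Theorem 1). The lower bound covers randomized algorithms with unbounded queries and exact function values.
- We bound the loss of the relaxation for every fixed-step method (Theorem 2). We show that this bound has the right order, by computing the worst case of OGM exactly (Theorem 3).
- We show that the relaxation can diverge for a linearly convergent method (Theorem 4).

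The hard instance in Theorem 1 replaces the maximum coordinate in Nemirovski's function [2] by a sum of largest coordinates, and uses random sparsification [20] as noise. Slowing the discovery of coordinates by noise is an idea from [21], and hiding them by a random rotation follows [22,23]. The smooth instances have gradients that are projections onto polytopes, as in the heavy-ball cycles of [24]. Our orbits do not cycle: they enter a new dimension at each step.

### 1.3 Notation

We write $f_\star=f(x_\star)$. The class $\mathcal C_M$ consists of the convex $M$-Lipschitz functions. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0\le\mu<L<\infty$. Worst cases range over all dimensions. The vector $\mathbf 1_I$ is the indicator of an index set $I$.

Throughout, $N\ge1$ and $A,C,D\ge0$. On $\mathcal F_{\mu,L}$ we assume $B\ge0$. On $\mathcal C_M$ we only assume $B\ge-1$ and $BM^2+D\ge0$. In both cases $q_k\ge0$.

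## 2 Preliminaries: the expected-Gram relaxation

A *fixed-step method* $\mathcal M$ has predetermined coefficients and iterates
$$x_{k+1}=x_0+\sum_{j=0}^k\alpha_{k,j}h_j,\qquad 0\le k<N.$$
Its performance is $f(x_N)-f_\star$, except in Theorem 4, where it is $\|x_N-x_\star\|^2$. Given a function class, we define three worst cases.

- $W(\mathcal M)$ is the supremum of the expected performance under (1).
- $W^{\rm adv}(\mathcal M)$ is the supremum of the performance over deterministic errors with $\|\varepsilon_k\|^2\le q_k$.
- $W^\perp(\mathcal M)$ is the same supremum, restricted to errors that satisfy
$$\langle\varepsilon_k,x_i-x_\star\rangle=\langle\varepsilon_k,g_i\rangle=0\quad(i\le k),\qquad \langle\varepsilon_k,\varepsilon_i\rangle=0\quad(i<k). \tag{2}$$

**Proposition 1** ([1, Section 3.2]). *The value of the SDP relaxation of [1] is $W^\perp(\mathcal M)$, and $W(\mathcal M)\le W^\perp(\mathcal M)$.*

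The first assertion follows by factoring the Gram matrix and applying the necessary and sufficient interpolation conditions of [10,25]. The second holds because an expected Gram matrix satisfies all constraints of the SDP.

## 3 Exact minimax risk on $\mathcal C_M$

### 3.1 Problem definition

An *algorithm* makes $N$ queries, observes $f(x_k)$ and $h_k$ at each, and outputs a point $x_N$. Its queries and output are arbitrary measurable functions of its observations and of a private random seed. Let $V_N$ be the infimum over algorithms of the worst-case value of $\mathbb E[f(x_N)-f_\star]$ on $\mathcal C_M$ under (1).

### 3.2 The optimized relaxation equals $V_N$

**Theorem 1.** *Let $M,R>0$. There is a unique $v>0$ for which the recursion*
$$r_0=R^2,\qquad S_k=(1+B)M^2+Av+Cr_k+D,\qquad r_{k+1}=r_k-\frac{v^2}{S_k} \tag{3}$$
*stays positive and ends at $r_N=v^2/M^2$. For this $v$,*
$$V_N=\min_{\mathcal M}W^\perp(\mathcal M)=v .$$
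*In particular, if $A=C=0$, then*
$$V_N=MR\left(1+\frac{NM^2}{(1+B)M^2+D}\right)^{-1/2}.$$

The lower bound uses the following lemma, proved in Appendix A.

**Lemma 1.** *Fix $\delta>0$ and $a_0,\dots,a_{N-1}\in\mathbb R^n$, and let $H_k=\operatorname{span}\{a_j:j<k\}$. Let $U\in\mathbb R^{d\times n}$ be uniformly distributed among matrices with orthonormal columns. Suppose each $x_k\in\mathbb R^d$ is a measurable function of $(Ua_j,U^\top x_j)_{j<k}$ and of a seed independent of $U$. Then, uniformly over these functions,*
$$\mathbb P\big(\operatorname{dist}(U^\top x_k,H_k)\le\delta\|x_k\|\ \text{ for all }k\le N\big)\to1\qquad(d\to\infty).$$

*Proof of Theorem 1.* Replace $r_k$ by $\max\{r_k,0\}$ in the definition of $S_k$. Then $S_k\ge M^2$, and $M^2r_N-v^2$ is continuous in $v\ge0$. It is positive at $v=0$ and negative at $v=MR$, so it has a root. At a root, $r_k\ge r_N>0$.

We show that $\min_{\mathcal M}W^\perp\le v\le V_N$ for any root. Since $V_N\le W\le W^\perp$ for every fixed-step method, this proves the equalities and the uniqueness.

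**Upper bound.** Let $\alpha_k=v/S_k$, $z_0=x_0$ and $z_{k+1}=z_k-\alpha_kh_k$, with queries $x_k=z_k$ for $k<N$. Output
$$x_N=\frac{\sum_{k=0}^N\omega_kz_k}{\sum_{k=0}^N\omega_k},\qquad \omega_N=\frac{2v}{M^2},\qquad \omega_k=\alpha_k(2-A\alpha_k)\prod_{j=k+1}^{N-1}(1+C\alpha_j^2)\quad(k<N).$$
This is a fixed-step method. Its weights are positive, because $A\alpha_k<1$.

Consider errors satisfying (2) and $\|\varepsilon_k\|^2\le q_k$, and let $\Delta_k=f(x_k)-f_\star$. By convexity and $1+B\ge0$,
$$\|z_{k+1}-x_\star\|^2\le(1+C\alpha_k^2)\|z_k-x_\star\|^2-\alpha_k(2-A\alpha_k)\Delta_k+\alpha_k^2\big((1+B)M^2+D\big).$$
By (3), the sequence $r_k$ satisfies the same relation with equality, with $v$ in place of $\Delta_k$. Subtracting and unrolling gives
$$\|z_N-x_\star\|^2+\sum_{k<N}\omega_k\Delta_k\le r_N+v\sum_{k<N}\omega_k. \tag{4}$$
Take $g_N\in\partial f(x_N)$. Sum the inequalities $\Delta_N\le\Delta_k+\langle g_N,x_N-z_k\rangle$ with weights $\omega_k$ for $k<N$, and $\Delta_N\le\langle g_N,x_N-x_\star\rangle$ with weight $\omega_N$. The definition of $x_N$ yields
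$$\Delta_N\sum_{k\le N}\omega_k\le\sum_{k<N}\omega_k\Delta_k+\omega_N\langle g_N,z_N-x_\star\rangle\le\sum_{k<N}\omega_k\Delta_k+\|z_N-x_\star\|^2+\frac{v^2}{M^2}.$$
Since $r_N+v^2/M^2=v\omega_N$, inequality (4) gives $\Delta_N\le v$.

**Lower bound: the instance.** Translate the known point to the origin. Fix $\beta\in(0,1)$ and an integer $K$ with $K+N\le K/\beta$. Let
$$m_k=\min\Big\{K,\Big\lceil \frac{KM^2}{\beta S_k}\Big\rceil\Big\},\qquad n=K+\sum_{k<N}m_k .$$
Recursion (3) gives $M^2r_k/v^2=1+\sum_{j=k}^{N-1}M^2/S_j$. Moreover $KM^2/S_j\le m_j\le 1+KM^2/(\beta S_j)$. Hence
$$n\le\frac{KM^2R^2}{\beta v^2},\qquad K+\sum_{j=k}^{N-1}m_j\ge\frac{KM^2r_k}{v^2}. \tag{5}$$
For small $\delta>0$ and $U$ as in Lemma 1, define
$$F(x)=\frac{(1-\delta)M}{\sqrt K}\max_{|I|=K}\langle U\mathbf 1_I,x\rangle+\delta M\|x\|,\qquad x_\star=-\frac{R}{\sqrt n}U\mathbf 1,\qquad f=\max\{F,F(x_\star)\},$$
where $I\subseteq\{1,\dots,n\}$. Then $f\in\mathcal C_M$, and $x_\star$ is a minimizer of norm $R$. By (5), for small $\delta$,
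$$-f_\star=(1-\delta)MR\sqrt{K/n}-\delta MR\ge\sqrt\beta\,v-2\delta MR>0 .$$

At call $k$, the oracle takes a maximizing set $I$ and draws $J_k\subseteq I$ uniformly among subsets of size $m_k$. With the convention $0/\|0\|=0$, it uses
$$g_k=\frac{(1-\delta)M}{\sqrt K}U\mathbf 1_I+\delta M\frac{x_k}{\|x_k\|},\qquad h_k=\frac{(1-\delta)M\sqrt K}{m_k}U\mathbf 1_{J_k}+\delta M\frac{x_k}{\|x_k\|}. \tag{6}$$
The error is centered, and its norm is deterministic:
$$\|\varepsilon_k\|^2=(1-\delta)^2M^2(K/m_k-1)\le\max\{0,\beta S_k-M^2\}. \tag{7}$$
There are two exceptions to this rule. If $F(x_k)<F(x_\star)$, the oracle returns $g_k=h_k=0$. Otherwise, if the squared norm in (7) exceeds $q_k$, it returns $h_k=g_k$. With these exceptions, (1) holds at every query.

**Lower bound: analysis.** Fix an algorithm. For each of the finitely many sequences $(J_0,\dots,J_{N-1})$, consider the fictitious run in which the algorithm receives $f(x_k)$ and the vector $h_k$ of (6). Apply Lemma 1 with $a_j=\mathbf 1_{J_j}$. By a union bound, its conclusion holds for all these runs simultaneously, with probability tending to one as $d\to\infty$.

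On this event, we show by induction that no exception occurs in the real run. Suppose none occurred before step $k\le N$, so that $x_k$ belongs to a fictitious run. Let $T$ be the complement of $J_0\cup\dots\cup J_{k-1}$. Then $|T|\ge K+\sum_{j\ge k}m_j$, and the restriction of $U^\top x_k$ to $T$ has norm at most $\delta\|x_k\|$. Choosing $I\subseteq T$ shows that $F(x_k)\ge0$, so
$$f(x_k)-f_\star\ge\sqrt\beta\,v-2\delta MR. \tag{8}$$
If $\|x_k\|\le2R$, restricting to $T$ and using (5) gives
$$\|x_k-x_\star\|\ge R\sqrt{|T|/n}-2\delta R\ge\sqrt{\beta r_k}-2\delta R .$$
If $\|x_k\|>2R$, the same final bound holds because $\|x_k-x_\star\|>R$. Finally, $(1-2\delta)M\le\|g_k\|\le M$. For $k<N$, these estimates give
$$M^2+q_k\ge(1+B)M^2+D+\beta(Av+Cr_k)-O(\delta)\ge\beta S_k+(1-\beta)M^2-O(\delta),$$
where the implied constant depends only on the problem parameters. For small $\delta$, the right side exceeds $\beta S_k$. By (7), no exception occurs at call $k$, which completes the induction.

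Thus (8) holds for the output, with probability tending to one. Averaging over $U$ gives a fixed instance with at least the same expected error. Letting $d\to\infty$, then $\delta\to0$, then $\beta\to1$, proves $V_N\ge v$. ∎

**Remark 1.** When $C=0$, the integers $m_k$ are all equal. The hard oracle is then one fixed map of the query and an i.i.d. sample, so the theorem also holds in that classical oracle model. For general $C$, the identity $Nv^2=\sum_kS_k(r_k-r_{k+1})$ is a Riemann sum, and gives
$$\sqrt N\,V_N\to R\sqrt{(1+B)M^2+D+CR^2/2}.$$

## 4 Applications: performance analysis of accelerated methods on $\mathcal F_{\mu,L}$

### 4.1 A tightness guarantee for every method

**Theorem 2.** *Let $W^{(N)}$ denote $W$ with the variance bound $q_k$ replaced by $Nq_k$. For every fixed-step method,*
$$W\le W^\perp\le W^{\rm adv}\le e\,W^{(N)}.$$
*On $\mathcal F_{\mu,L}$ with additive noise, it follows that $W\le W^\perp\le eN\,W$.*

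*Proof.* Only the last inequality of the chain needs proof. Fix a deterministic run with errors $\bar\varepsilon_k$. Draw $\varepsilon_k=\bar\varepsilon_k$ with probability $N/(N+1)$, and $\varepsilon_k=-N\bar\varepsilon_k$ otherwise. After the first draw of the second kind, add no more noise.

This noise is centered, with variance $N\|\bar\varepsilon_k\|^2\le Nq_k$. It reproduces the deterministic run with probability at least $(N/(N+1))^N\ge1/e$. Since performance is nonnegative, $W^{\rm adv}\le eW^{(N)}$.

On $\mathcal F_{\mu,L}$ with additive noise, rescaling space gives $W(NR^2,N\sigma^2)=N\,W(R^2,\sigma^2)$. Monotonicity in $R$ then gives $W^{(N)}\le NW$. ∎

### 4.2 A recursion common to OGM and TMM

Let $\varphi\in\mathcal F_{0,1}$ be minimized at $0$, with $\varphi(0)=0$. After a change of variables, both methods take the form
$$x_k=t_k^2y_{k-1}+2t_k\zeta_{k-1},\qquad y_k=x_k-h_k,\qquad \zeta_k=t_k\zeta_{k-1}-h_k, \tag{9}$$
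where $t_k\in(0,1]$ and $g_k=\nabla\varphi(x_k)$. Write
$$p_k=x_k-g_k=y_k+\varepsilon_k,\qquad \Psi_k=\varphi(x_k)-\tfrac12\|g_k\|^2\ge0 .$$
The interpolation inequality of [10] reads $\Psi_i\ge\Psi_k+\langle g_k,p_i-p_k\rangle$, where $\Psi_\star=0$ and $p_\star=0$. Combining $i=k-1$ and $i=\star$ gives
$$\Psi_k\le\tau\Psi_{k-1}+\langle g_k,p_k-\tau p_{k-1}\rangle,\qquad \tau\in[0,1]. \tag{10}$$

We first bound the effect of stochastic noise.

**Lemma 2.** *Let the errors be conditionally centered and square integrable. Set $\nu_k=\mathbb E\|\varepsilon_k\|^2$ and $\Phi_k=\mathbb E[\Psi_k+\|\zeta_k\|^2]$. Then, for $k\ge1$,*
$$\Phi_k\le t_k^2\Phi_{k-1}+\nu_k+t_k^3(2+t_k)\nu_{k-1},$$
*with equality for $\varphi=\frac12\|\cdot\|^2$.*

*Proof.* Write $t=t_k$. By (9), $p_k-t^2p_{k-1}=2t\zeta_{k-1}-g_k-t^2\varepsilon_{k-1}$. Also $\mathbb E\|\zeta_k\|^2=\mathbb E\|t\zeta_{k-1}-g_k\|^2+\nu_k$. Hence (10) with $\tau=t^2$ gives
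$$\Phi_k\le t^2\Phi_{k-1}+\nu_k-t^2\,\mathbb E\langle g_k,\varepsilon_{k-1}\rangle .$$
The point $\bar x_k=x_k+t(2+t)\varepsilon_{k-1}$ is $\mathcal A_{k-1}$-measurable. Therefore
$$-\mathbb E\langle g_k,\varepsilon_{k-1}\rangle=\mathbb E\langle\nabla\varphi(\bar x_k)-\nabla\varphi(x_k),\varepsilon_{k-1}\rangle\le t(2+t)\nu_{k-1}. \tag{11}$$
Both (10) and (11) are equalities for the quadratic. ∎

The relaxation does not contain (11). We now construct a run that satisfies (2), but in which each gradient has a large component opposite to the previous error.

Given vectors $w_k$, $k\ge-2$, define for $k\ge-1$, with $t=t_{k+1}$,
$$y_k=\frac{2(w_k+tw_{k-1})}{t(1+t)},\qquad \zeta_k=\frac{2(w_k-t^2w_{k-1})}{t(1+t)}. \tag{12}$$
Then $y_k-\zeta_k=2w_{k-1}$ and $t^2y_k+t\zeta_k=2w_k$. For $k\ge0$, define $x_k$ and $h_k$ by the first two equations of (9). The third then holds, since $t_k\zeta_{k-1}-h_k=y_k-2w_{k-1}=\zeta_k$. When all $t_k$ equal one,
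$$y_k=w_k+w_{k-1},\quad \zeta_k=w_k-w_{k-1},\quad x_k=3w_{k-1}-w_{k-2},\quad h_k=-w_k+2w_{k-1}-w_{k-2}. \tag{13}$$
For $t_k,t_{k+1}\in[\frac12,1]$, these coefficients change by $O(2-t_k-t_{k+1})$. In the rest of this section, all implied constants are absolute.

**Lemma 3.** *The following holds for every sufficiently small $c>0$. Let $\lambda\in\{0,1\}$, $s_0>0$, $c\ge\delta_{-1}=\delta_0\ge\delta_1\ge\dots\ge\delta_{n+1}>0$, and $t_k\in[1-c\delta_k,1]$ for $0\le k\le n+1$. With orthonormal $e_{-1},\dots,e_{n+1}$, set*
$$s_{-1}=2s_0,\qquad s_{k+1}=(1+c\delta_k)s_k\ \ (k\ge0),\qquad w_k=s_k(e_k-\delta_ke_{k+1})\ \ (k\ge-1),\qquad w_{-2}=\lambda w_{-1}.$$
*Let $\varepsilon_k$ be the component of $h_k$ along $e_{k+1}$, and let $g_k=h_k-\varepsilon_k$. Define*
$$\varphi(x)=\max_{g\in\mathcal P}\ \langle g,x\rangle-\tfrac12\|g\|^2,\qquad \mathcal P=\operatorname{conv}\{0,g_0,\dots,g_n\}.$$
*Then $\varphi\in\mathcal F_{0,1}$, $\min\varphi=\varphi(0)=0$, and $\nabla\varphi(x_k)=g_k$ for $0\le k\le n$. The errors satisfy (2) with $x_\star=0$, and $\|\varepsilon_k\|\le2\delta_ks_k$.*

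*Proof.* The vectors $x_k$ and $g_k$ lie in $\operatorname{span}\{e_i:i\le k\}$, while
$$\varepsilon_k=\frac{2\delta_ks_k}{t_{k+1}(1+t_{k+1})}\,e_{k+1}.$$
This gives (2) and the norm bound.

The function $\varphi$ is convex and nonnegative, and its gradient is the projection onto $\mathcal P$. It therefore suffices to check that
$$\langle g_k,p_k\rangle\ge\max\{0,\langle g_j,p_k\rangle\}\qquad\text{for all }j,k. \tag{14}$$
The vector $p_k=y_k+\varepsilon_k$ lies in the plane spanned by $e_{k-1}$ and $e_k$. We list coordinates in this plane, divided by $s_k$.

Let $k\ge1$ and $\delta=\delta_{k-1}$. By (13), up to errors $O(c\delta)$,
$$p_k:\ (1,\,1-\delta),\qquad g_k:\ (2+\delta',\,-1-2\delta),\qquad g_{k+1}:\ (-1,\,2+\delta),$$
where $\delta'=\delta_{k-2}s_{k-2}/s_{k-1}$ lies in $[\delta/(1+c\delta),2c]$. Hence
$$\langle g_k,p_k\rangle\ge s_k^2\,(1-O(c\delta)),\qquad \langle g_{k+1},p_k\rangle\le s_k^2\,(1-\delta+O(c\delta)).$$
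The coordinates of $g_{k-1}$ are $(-1+O(c),0)$, those of $g_{k+2}$ are $(0,-1+O(c))$, and those of every other $g_j$ vanish. So (14) holds for small $c$.

For $k=0$, up to errors $O(c)$, the coordinates of $p_0,g_0,g_1,g_2$ are $(2,1)$, $(4-2\lambda,-1)$, $(-2,2)$ and $(0,-1)$. All others vanish. The three inner products with $p_0$ are $7-4\lambda$, $-2$ and $-1$, up to $O(c)$, so (14) holds again. ∎

From now on $c$ is a fixed absolute constant, small enough for Lemma 3 and for the finitely many estimates below.

### 4.3 Additive noise: the optimized gradient method

Let $\theta_0=1$. Define $\theta_k>1$ by $\theta_k^2-\theta_k=\theta_{k-1}^2$ for $1\le k<N$, and by $\theta_N^2-\theta_N=2\theta_{N-1}^2$. Starting from $z_0=x_0$, OGM iterates
$$y_k=x_k-\frac{h_k}L,\qquad z_{k+1}=z_k-\frac{2\theta_kh_k}L,\qquad x_{k+1}=\Big(1-\frac1{\theta_{k+1}}\Big)y_k+\frac{z_{k+1}}{\theta_{k+1}} .$$

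**Theorem 3.** *For OGM on $\mathcal F_{0,L}$ with additive noise,*
$$W=\frac{LR^2}{2\theta_N^2}+\frac{2\sigma^2}{L\theta_N^2}\sum_{k=0}^{N-1}\theta_k^2\Big(1+\frac{\theta_k}{\theta_{k+1}}\Big)^2=(1+o(1))\Big(\frac{LR^2}{N^2}+\frac{4N\sigma^2}{3L}\Big), \tag{15}$$
*whereas*
$$W^\perp=\Theta\Big(\frac{LR^2}{N^2}+\frac{N^2\sigma^2}{L}\Big).$$
*In particular, $W^\perp/W=\Theta(N)$ when $0<LR\le N^{3/2}\sigma$.*

*Proof.* Normalize $L=1$, $x_\star=0$ and $f_\star=0$. With $t_k=\theta_{k-1}/\theta_k$ and $\zeta_k=z_{k+1}/(2\theta_k)$, OGM satisfies (9) for $1\le k<N$, with $\varphi=f$.

*The true worst case.* Since $\zeta_0=x_0/2-h_0$ and $\Psi_0\le\langle g_0,p_0\rangle$, we have $\Phi_0\le R^2/4+\nu_0$.

At the last step, write $t=t_N$. Then $2t^2=1-1/\theta_N$ and $x_N=2t^2y_{N-1}+2t\zeta_{N-1}$. Inequality (10) with $\tau=2t^2$ gives
$$f(x_N)\le2t^2\Psi_{N-1}+2t\langle g_N,\zeta_{N-1}-t\varepsilon_{N-1}\rangle-\tfrac12\|g_N\|^2\le2t^2\big(\Psi_{N-1}+\|\zeta_{N-1}-t\varepsilon_{N-1}\|^2\big).$$
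Because $\mathbb E\langle\zeta_{N-1},\varepsilon_{N-1}\rangle=-\nu_{N-1}$,
$$\tfrac12\theta_N^2\,\mathbb Ef(x_N)\le\theta_{N-1}^2\big(\Phi_{N-1}+t_N(2+t_N)\nu_{N-1}\big).$$
Multiply Lemma 2 by $\theta_k^2$ and sum over $k$. This yields
$$\tfrac12\theta_N^2\,\mathbb Ef(x_N)\le \frac{R^2}4+\sum_{k<N}\theta_k^2(1+t_{k+1})^2\nu_k .$$
Now take $f(x)=x^2/2$, $x_0=R$ and independent symmetric errors $\pm\sigma$. Every step above is then an equality. For the completed square, this is because $y_{N-1}=-\varepsilon_{N-1}$, so that $g_N=2t(\zeta_{N-1}-t\varepsilon_{N-1})$. This proves the exact formula. The asymptotic form follows from $\theta_k\sim k/2$ for $k<N$, and $\theta_N^2\sim N^2/2$.

*The relaxation.* The upper bound follows from $W^\perp\le eW^{(N)}$ and (15). Since $W^\perp\ge W$, it remains to prove $W^\perp=\Omega(N^2\sigma^2)$ for large $N$ and $\sigma>0$.

Let $n=\lfloor N/4\rfloor$. Apply Lemma 3 with
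$$\lambda=0,\qquad s_0=\sigma/3,\qquad \delta_k=\frac c{1+c^2k},\qquad\text{so that}\qquad s_k=s_0(1+c^2k).$$
Index $k$ of the lemma corresponds to iteration $j=N-n+k$ of OGM. For $k<n$, use the coefficient $\theta_{j-1}/\theta_j$ of that iteration. For $k=n,n+1$, use the coefficient $1$. Since $\theta_j\ge j/2$, for large $N$ and $k<n$,
$$1-\frac{\theta_{j-1}}{\theta_j}\le\frac1{\theta_j}\le\frac8{3N}\le\frac1{c^{-2}+n}\le c\delta_k,$$
so the hypotheses of the lemma hold.

Run OGM on $\varphi$ from its minimizer, without errors before iteration $N-n-1$. At that iteration, use the error $-y_{-1}$, with $y_{-1}$ given by (12). Its norm is at most $3s_0=\sigma$, and it produces the initial state $y_{-1}=\zeta_{-1}$ of the lemma. Afterwards use the errors of the lemma, whose norms are at most $2cs_0\le\sigma$. The first error lies in $\operatorname{span}\{e_{-1},e_0\}$, so the whole run satisfies (2).

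In the indexing of the lemma, the output is $X=y_{n-1}+\sqrt2\,\zeta_{n-1}+O(s_n/N)$. By (13), up to errors $O((c+1/N)s_n)$,
$$X=s_n\big((1+\sqrt2)e_{n-1}+(1-\sqrt2)e_{n-2}\big),\qquad g_n=s_n(-e_n+2e_{n-1}-e_{n-2}).$$
Therefore
$$\varphi(X)\ge\langle g_n,X\rangle-\tfrac12\|g_n\|^2\ge\big(3\sqrt2-2-O(c+1/N)\big)s_n^2\ge\frac{c^4n^2\sigma^2}9 .\qquad∎$$

By Theorem 2, $W^{\rm adv}$ has the same order as $W^\perp$ here. For OGM, the orthogonality conditions (2) thus gain only a constant factor over adversarial errors.

### 4.4 Strong growth: the triple momentum method

Let $\kappa=L/\mu$ and $\eta=\kappa^{-1/2}$. Starting from $y_{-1}=z_0=x_0$, TMM iterates
$$x_k=\frac{(1-\eta)y_{k-1}+2\eta z_k}{1+\eta},\qquad y_k=x_k-\frac{h_k}L,\qquad z_{k+1}=(1-\eta)z_k+\eta\Big(x_k-\frac{h_k}\mu\Big).$$

**Theorem 4.** *Consider TMM on $\mathcal F_{\mu,L}$ under strong growth, with performance $\|x_N-x_\star\|^2$.*

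*(i) If $\kappa\ge16$ and $B\le1/(128\sqrt\kappa)$, then $W\le36\,\kappa^{3/2}(1-\kappa^{-1/2})^NR^2$.*

*(ii) If $1/(c^2\kappa)\le B\le c^2$, then $W^\perp\ge(1+c\sqrt B)^{2N}R^2/25$.*

*For all large $\kappa$, both conclusions hold on a nonempty interval of values of $B$.*

*Proof.* Normalize $L=1$, $x_\star=0$ and $f_\star=0$, so that $\mu=\eta^2$. Write $f=(1-\mu)\varphi+\frac\mu2\|\cdot\|^2$, with $\varphi\in\mathcal F_{0,1}$ minimized at $0$. Set
$$\hat g_k=\nabla\varphi(x_k),\quad \hat\varepsilon_k=\frac{\varepsilon_k}{1-\mu},\quad \hat h_k=\hat g_k+\hat\varepsilon_k,\quad \hat y_k=\frac{y_k}{1-\mu},\quad \zeta_k=\frac{\eta z_{k+1}}{1-\mu}.$$
Then $(x_k,\hat y_k,\zeta_k,\hat h_k)$ satisfies (9) with $t_k=t:=1-\eta$. In particular,
$$\hat h_k=t\zeta_{k-1}-\zeta_k,\qquad \hat y_k=t^2\hat y_{k-1}+t\zeta_{k-1}+\zeta_k,\qquad h_k=\hat h_k+\eta^2\hat y_k. \tag{16}$$

(i) Use the notation of Lemma 2 for these variables, with $\varepsilon_N=0$. Define the finite quantities
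$$Z^2=\sum_{k=-1}^Nt^{-k}\mathbb E\|\zeta_k\|^2,\qquad Y^2=\sum_{k=-1}^Nt^{-k}\mathbb E\|\hat y_k\|^2,\qquad Q=\sum_{k=0}^Nt^{-k}\nu_k .$$
By Minkowski's inequality and (16), the corresponding weighted norm of $(\hat h_k)$ is at most $2Z$. Likewise $Y\le\sqrt t\,\|\hat y_{-1}\|+t^{3/2}Y+2Z$, so
$$\eta Y\le\sqrt t\,\|\hat y_{-1}\|+2Z. \tag{17}$$
As $\zeta_{-1}=\eta\hat y_{-1}$, this gives $\eta^2Y\le(1+2\eta)Z$. Strong growth implies $\mathbb E\|\varepsilon_k\|^2\le B\,\mathbb E\|h_k\|^2$. Since $\eta\le1/4$,
$$Q\le B\Big(\frac{3+2\eta}{1-\eta^2}\Big)^2Z^2\le16BZ^2 .$$
Next, $t\zeta_{-1}=\eta x_0/(1+\eta)$ and $\Psi_0\le\langle\hat g_0,x_0-\hat g_0\rangle$, so
$$\Phi_0\le\frac{1-\eta}{1+\eta}\langle\hat g_0,x_0\rangle+\frac{\eta^2R^2}{(1+\eta)^2}+\nu_0\le R^2+\nu_0 .$$
Summing Lemma 2 with weights $t^{-k}$ gives $\eta\sum_{k=0}^Nt^{-k}\Phi_k\le R^2+4Q$. Hence $\eta Z^2\le2R^2+64BZ^2$, and $B\le\eta/128$ yields $Z\le2R\eta^{-1/2}$.

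By (17), $Y\le5R\eta^{-3/2}$. Finally, $x_N=\hat y_N+\hat h_N$ gives
$$t^{-N}\mathbb E\|x_N\|^2\le(Y+2Z)^2\le36R^2\eta^{-3}.$$

(ii) The initial state is (12) with $w_{-1}=w_{-2}=x_0/(2(1+\eta))$. Apply Lemma 3 to the transformed variables, with $n=N$, $\lambda=1$ and $\delta_k=\sqrt B$. Its hypotheses hold because $\sqrt B\le c$ and $\eta\le c\sqrt B$.

Choose $s_0$ so that $\|x_0\|=R$, which gives $s_0\ge R/5$. By (13), $\|\hat g_k\|\ge(\sqrt5-O(c))s_k$ and $s_k\le\|x_k\|\le5s_k$. Since $\mu\le c^4$, the gradient $g_k=(1-\mu)\hat g_k+\mu x_k$ has norm at least $2s_k$. Thus
$$\|\varepsilon_k\|\le2\sqrt B\,s_k\le\sqrt B\,\|g_k\|.$$
Conditions (2) survive the change of variables. Therefore $W^\perp\ge s_N^2\ge(1+c\sqrt B)^{2N}R^2/25$. ∎

**Remark 2.** On the common interval of Theorem 4, no Lyapunov argument built from the constraints of [1] can prove convergence, whatever its memory length. Such an argument would also apply to the divergent run above.

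The failure has a small repair. For any fixed-step method on $\mathcal F_{\mu,L}$, the proof of (11) gives
$$-\mathbb E\langle g_{k+1},\varepsilon_k\rangle\le L|\alpha_{k,k}|\,\mathbb E\|\varepsilon_k\|^2 .$$
These $N$ inequalities are linear in the same Gram matrix. They are the only additional constraints used to prove (15) and Theorem 4(i). Adding them makes the relaxation exact for OGM under additive noise.

## 5 Conclusion

On Lipschitz convex functions, the expected-Gram relaxation, optimized over methods, gives the exact information-theoretic risk under (1). On smooth functions, its loss for a given method is at most linear in $N$ under additive noise, and can be exponential under strong growth. Both losses occur for standard accelerated methods.

**Extensions.** We have not determined the exact minimax risk on $\mathcal F_{\mu,L}$ at all noise levels. Theorem 1 also leaves out the variance-reduction sequence of [1]. There, a large early objective gap can increase later variances, so the hard instance may need a gap that changes over time.

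## Appendix A: Proof of Lemma 1

The argument adapts the random-rotation technique of [22,23]. Regard $U$ as the first $n$ columns of a Haar orthogonal matrix $O$. At step $k$, condition on the seed and on $(Ua_j,O^\top x_j)_{j<k}$.

Each observation applies $O$ or $O^\top$ to a vector determined by the seed and the earlier observations. By induction, $O$ is conditionally uniform among the orthogonal matrices that satisfy the observed equations. Its conditional law is therefore invariant under left multiplication by orthogonal maps that fix
$$E_k=\operatorname{span}\{Ua_j,x_j:j<k\}$$
pointwise. Let $u_k$ be the unit vector along the component of $x_k$ orthogonal to $E_k$, or zero if this component vanishes. Invariance gives
$$\mathbb E\|U^\top u_k\|^2\le\frac n{d-2N}. \tag{18}$$

Let $\gamma_k$ be the maximum of $\operatorname{dist}(U^\top x,H_k)$ over the unit ball of $E_k$. Let $\gamma_k'$ be the same maximum over the unit ball of $E_k'=E_k+\mathbb Rx_k$. Then
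$$\gamma_0=0,\qquad \gamma_k'\le\gamma_k+\|U^\top u_k\| .$$

If $a_k\in H_k$, then $\gamma_{k+1}=\gamma_k'$. Otherwise, let $b\in H_{k+1}$ be a unit vector orthogonal to $H_k$. Every $x\in E_{k+1}$ can be written as $x=x'+\tau Ub$ with $x'\in E_k'$. Since $|\langle x',Ub\rangle|\le\gamma_k'\|x'\|$,
$$\|x\|^2\ge(1-\gamma_k'^2)\|x'\|^2 .$$
Moreover $\operatorname{dist}(U^\top x,H_{k+1})\le\gamma_k'\|x'\|$. Thus $\gamma_{k+1}\le2\gamma_k'$ whenever $\gamma_k'\le1/2$.

By (18) and induction, $\max_{k\le N}\gamma_k'\to0$ in probability, at a rate that depends only on $n$ and $N$. Since $x_k\in E_k'$, the lemma follows. ∎
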